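# How widely to spread the learnable weights: exact matching in shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some weights of a network can be learned, where they sit affects what the network can express. Schlisselberg and Darshan measured this by the probability that a student with exactly one learnable weight per real label matches a random teacher. For ReLU networks their experiments suggested that this probability grows as the weights are distributed over more neurons. We study the question for Gaussian data, when each input coordinate carries at most one learnable weight. With $m$ samples, we prove that the match probability tends to one for every such allocation that gives each participating neuron between $\operatorname{polylog} m$ and $m/\operatorname{polylog} m$ weights. No spare parameter is needed, and there are exponentially many exact solutions. With one additional weight, the network fits all labels for all values of the frozen first-layer weights. Both extremes fail in wide networks. The match probability stays away from one on a bounded number of neurons. For a scalar output, it tends to zero when every neuron receives a single weight, even with three percent more weights than labels. Distributing the weights therefore attains the parameter-counting bound exactly, but the benefit is not monotone.

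## 1 Introduction

Learning often changes only a small part of a system. A new motor skill can be traced to a small set of synapses (Hayashi-Takagi et al., 2015), and large artificial networks are commonly adapted through a sparse mask of trainable weights (Sung et al., 2021). In both cases a fixed budget of adjustable weights has to be placed somewhere. One would like to know which placements use the whole budget.

Schlisselberg and Darshan (2025) made this question precise. A student with $d$ outputs must reproduce a random teacher on $m$ samples, and it may change exactly $dm$ prescribed weights. The *match probability* is the probability that this square system has a real solution. Their theorems on maximal allocations concern networks with linear activation. For ReLU networks they gave a counting intuition and experiments, and proposed that distributing the weights over more neurons increases the match probability.

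Counting dimensions cannot decide the matter, since a square nonlinear system need not have a real solution. The standard memorization constructions do not decide it either, because they spend extra parameters on cancellations between neurons. Here there is no extra parameter, and different neurons may have no learnable input in common.

### 1.1 Our contribution

We consider allocations in the first layer of a shallow ReLU network, with at most one learnable weight on each input coordinate.

- We prove that every allocation that is *spread* (Definition 2.2) has match probability tending to one at exactly $dm$ weights. With high probability the student has at least $e^{m/50}$ solutions (Theorem 3.1).
- With $dm+1$ weights, a spread allocation realizes all labels simultaneously, whatever the frozen first-layer weights are. The same holds for softplus, GELU and SiLU (Theorem 3.2).
- We bound the match probability of allocations on a fixed number of neurons (Theorem 4.1).
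- We show that the most distributed allocation, one weight per neuron, has match probability tending to zero in wide networks with one output (Theorem 4.2). Thus the match probability is not monotone in the number of neurons used.

### 1.2 Related work

**Memory capacity.** The comparison of parameters with samples goes back to Cover (1965) and Baum (1988). For fully connected two-layer networks with real labels, Bubeck et al. (2020) use about four weights per label, and Madden and Thrampoulidis (2023) about two. These results hold for generic data, which is more general than our assumption. They do not reach the exact count, and they do not apply to prescribed sparse allocations. The learnable part of our network is a tree committee machine. Its capacity has been studied for binary labels, where the constraints are inequalities (Baldassi et al., 2019; Annesi et al., 2024).

**Real solutions of random equations.** Wschebor (2005) and Subag (2023) proved that square systems of rotation-invariant Gaussian polynomials have many real solutions with high probability. Subag's theorem is the analogy behind the conjectures of Schlisselberg and Darshan. Montanari and Subag (2023) develop the theory of such Gaussian systems and compare it with neural networks numerically. The equations of a ReLU network are not Gaussian, smooth or rotation invariant. To our knowledge, Theorem 3.1 is the first result of this kind for the equations of a ReLU network.

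**Techniques.** We add the samples one at a time and control the logarithm of the solution mass by a stopped martingale, following Perkins and Xu (2021). We transfer estimates from a planted model as in Achlioptas and Coja-Oghlan (2008). Our singular value bounds use the net and distance method of Rudelson and Vershynin (2008). Passing from a nondegenerate zero to surjectivity by rescaling appears in Madden and Thrampoulidis (2023). Theorem 4.2 combines Gordon's inequality with a replacement argument in the manner of Oymak and Tropp (2018).

## 2 Settings and definitions

The model is
$$M(x)=\sum_{j=1}^n a_j\,\phi(\langle W_j,x\rangle),\qquad \phi(u)=\max(u,0),$$
with $x,W_j\in\mathbb R^q$ and $a_j\in\mathbb R^d$.

**Definition 2.1.** An *allocation* $\mathcal A$ on $k$ neurons consists of nonempty sets $S_1,\dots,S_k\subset\{1,\dots,q\}$. The entries of $W_j$ indexed by $S_j$ are learnable, and all other weights are frozen. We write $s_j=|S_j|$ and $r=\sum_j s_j$. The allocation is *disjoint* if the sets $S_j$ are pairwise disjoint. The *match probability* $MP(\mathcal A,m)$ is the probability that some value of the learnable weights makes the student agree with the teacher on $x_1,\dots,x_m$.

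**Definition 2.2.** Let $L=(\log m)^{16d+40}$. An allocation is *spread* if it is disjoint and $L\le s_j\le m/L$ for all $j\le k$.

The sizes $s_j$ need not be equal or comparable.

**Assumptions.** The inputs are independent $N(0,I_q)$ vectors. The teacher has the same architecture as the student. All teacher weights and frozen weights are independent centered Gaussians, with variance $1/q$ in the first layer and $1/n$ in the second. We fix $d$ and let $m\to\infty$. Unless stated otherwise, $n\ge k$ and $q\ge r$ may depend on $m$ arbitrarily. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Warm up: Linear activation

Take $d=1$ and replace $\phi$ by the identity. A disjoint allocation with $r=m$ then controls $m$ different coordinates of the vector $\sum_j a_jW_j$. The matching equations form a linear system that is almost surely invertible. Every disjoint allocation therefore has match probability one and a unique solution, regardless of $k$. Any other allocation of size $m$ controls fewer than $m$ coordinates and has match probability zero.

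For one output, the disjoint allocations are thus exactly the maximal allocations of the linear model. Any difference between them in a ReLU network is caused by the nonlinearity.

## 3 Spread allocations

### 3.1 Matching the teacher

**Theorem 3.1.** *Let $\mathcal A$ be a spread allocation with $r=dm$. With high probability, at least $e^{m/50}$ different values of the learnable weights match the teacher exactly. In particular, $MP(\mathcal A,m)\to1$.*

The proof looks for solutions with large weights. At that scale the labels and the frozen weights are small perturbations of a homogeneous network. There are three steps.

First, we find many nearly orthogonal weight vectors at which the homogeneous network almost vanishes on every sample (Appendix B). The nonlinearity helps here. For a unit vector $w$, the response $\phi(\langle w,x\rangle)$ has variance about $0.34$, while its derivative along the sphere has mean square $1/2$. For a linear neuron the two quantities are equal. Turning a ReLU neuron therefore decorrelates its output faster, and this gain lets a second moment estimate hold up to the exact count.

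Second, we show that the Jacobian at most of these points is polynomially well conditioned, apart from the scaling direction (Appendix C).

Third, we solve the true equations on the corresponding linear pieces (Appendix D). Each piece gives a valid solution if a single scalar is positive. A small resampling of the inputs makes the signs of these scalars nearly pairwise independent.

### 3.2 Learning one more weight

With one more weight the sign condition disappears, and the labels need not come from a teacher.

**Theorem 3.2.** *Let $\mathcal A$ be a spread allocation with $r=dm+1$. With high probability over the inputs and $a_1,\dots,a_k$, the following holds. Let the activation $\psi$ be any continuous function with $\psi(u)-\phi(u)=o(|u|)$ as $|u|\to\infty$. Fix all other frozen weights, and any biases, arbitrarily. Then every $Y\in\mathbb R^{d\times m}$ is the output of the network for some value of the learnable weights.*

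The conclusion passes to every first-layer allocation containing $\mathcal A$. For Lipschitz activations and $r<dm$, the realizable labels have measure zero. Hence the theorem is optimal to within one weight.

## 4 The two extremes

### 4.1 Learning a few neurons

A ReLU neuron can move the output only in the direction $+a_j$. A few such directions may fail to span $\mathbb R^d$ positively.

**Theorem 4.1.** *Fix $k$ and let $n,q\to\infty$. Allocations on $k$ neurons, of any size, satisfy*
$$\limsup_{m\to\infty} MP(\mathcal A,m)\le 1-2^{1-k}\sum_{i=0}^{d-1}\binom{k-1}{i}.$$
*The bound is less than one for every $k$, and it is zero for $k\le d$.*

### 4.2 Learning one weight per neuron

A neuron with one learnable weight can be scaled or reflected, but it cannot be turned. The gain behind Theorem 3.1 is then absent.

**Theorem 4.2.** *Let $d=1$, $n/m^2\to\infty$ and $q/m\to\infty$. If $\mathcal A$ is disjoint, $s_j=1$ for all $j\le k$, and $m\le r\le1.03\,m$, then $MP(\mathcal A,m)\to0$.*

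For example, take $d=1$ and $n=q=m^3$, and divide $m$ weights on distinct inputs as evenly as possible among $k$ neurons.

| Neurons used | Linear activation | ReLU |
|---|---|---|
| $k=1$ | $MP=1$ | $MP\to0$ |
| $k$ fixed | $MP=1$ | $\limsup MP\le1-2^{1-k}$ |
| $2L\le k\le m/(2L)$ | $MP=1$ | $MP\to1$ |
| $k=m$ | $MP=1$ | $MP\to0$ |

## 5 Discussion

A ReLU network can use every one of its learnable weights, provided that many neurons take part and each has room to change direction. This confirms the proposal of Schlisselberg and Darshan over nearly the whole range of disjoint allocations. It also shows that the proposal fails at the most distributed end.

Several questions remain. We have not determined the smallest sufficient number of weights per neuron, or whether any $k\to\infty$ suffices. The exponent in $L$ is not optimized, and the results are asymptotic. The proof uses Gaussian inputs and disjointness, and for $d>1$ there are natural allocations that share inputs. Finally, the theorems establish existence and do not give an efficient learning rule.

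# Appendix

## A Preliminaries

We write $\Lambda=\log m$ and $|\cdot|$ for the Euclidean norm, and set $\sigma_{\min}(A)=\min_{|v|=1}|Av|$. Constants $C,c>0$ depend only on $d$ and may change between occurrences. All estimates are for large $m$. We use the following known facts.

**(T1)** Gaussian concentration. If $\Psi$ is $K$-Lipschitz and $z$ is standard Gaussian, then $\Pr[\Psi(z)\le\mathbb E\Psi-t]\le e^{-t^2/2K^2}$.

**(T2)** The Brascamp–Lieb inequality in geometric form (Ball, 1989). If unit vectors $u_j$ and numbers $\kappa_j>0$ satisfy $\sum\kappa_ju_ju_j^\top=I$, then for all $f_j\ge0$,
$$\int_{\mathbb R^d}\prod_j f_j(\langle\xi,u_j\rangle)^{\kappa_j}\,d\xi\le\prod_j\Big(\int_{\mathbb R} f_j\Big)^{\kappa_j}.$$

**(T3)** Gebelein (1941). If two jointly Gaussian variables have correlation $\rho$, then an indicator of the first and an indicator of the second have covariance at most $|\rho|$.

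**(T4)** Gordon (1985). Let $G$ be a standard Gaussian matrix and $z,z'$ standard Gaussian vectors. For compact subsets $\mathcal V$ of the sphere of radius $R$ and $\mathcal Y$ of the unit sphere,
$$\mathbb E\min_{v\in\mathcal V}\max_{y\in\mathcal Y}\langle y,Gv\rangle\ge R\,\mathbb E\max_{y\in\mathcal Y}\langle z,y\rangle-\mathbb E\max_{v\in\mathcal V}\langle z',v\rangle .$$

**(T5)** Vershynin (2010, Theorems 5.39 and 5.65). Let $\Xi$ have $m$ independent isotropic rows of dimension $O(m)$ and bounded subgaussian norm. W.h.p. $\|\Xi\|\le C\sqrt m$, and $|\Xi v|\ge\frac12\sqrt m\,|v|$ for all $v$ with at most $2m/\Lambda^2$ nonzero entries.

**Lemma A.1.** *Let a matrix $[A\;B]$ have norm and number of columns at most $m^C$. Suppose $\sigma_{\min}(A)\ge m^{-C}$, and each column of $B$ is at distance at least $m^{-C}$ from the span of all other columns. Then $\sigma_{\min}([A\;B])\ge m^{-C'}$.*

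**Proof:** Let $z=Au+Bv$. The distance assumption gives $\|v\|_\infty\le m^C|z|$. Then $|u|\le m^C(|z|+|Bv|)$. ∎

## B Approximate zeros

In Appendices B–D the allocation is spread and $r\in\{dm,dm+1\}$. Put
$$\eta=\Lambda^{-4d-10},\qquad\delta=m^{-D},$$
so that $L=\eta^{-4}$ and $dL\le k\le r/L$. The exponent $D\ge1$ is a constant chosen in Appendix D. **The constants $C,c$ do not depend on $D$.** Only the threshold for "large $m$" does.

### B.1 Normalizing the readout

**Lemma B.1.** *W.h.p. over $a_1,\dots,a_k$, there are a symmetric matrix $T=I+O(\eta)$ and scalars $0<\zeta_j\le m^C$ such that $\alpha_j=Ta_j/\zeta_j$ satisfy*
$$\sum_j\alpha_j=0,\qquad\sum_j\alpha_j\alpha_j^\top=I,\qquad\kappa_j:=|\alpha_j|^2=(1+O(\eta))\frac{s_j}{m}.$$
*Moreover, any $d$ of the $\alpha_j$ form a matrix with $\sigma_{\min}\ge m^{-C}$.*

**Proof:** Let $\bar a_j=a_j/|a_j|$ and $p_j=s_j/r\le\eta^4$. Put $\Sigma=d\sum p_j\bar a_j\bar a_j^\top$ and $z=\sum\sqrt{p_j}\,\bar a_j$. Then $\mathbb E\|\Sigma-I\|_F^2\le d^2\eta^4$ and $\mathbb E|z|^2=1$. So w.h.p. $\|\Sigma-I\|\le\eta$ and $|z|\le1/\eta$. The vectors
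$$\tilde\alpha_j=\sqrt{dp_j}\,\big(1-d\sqrt{p_j}\,\langle\bar a_j,\Sigma^{-1}z\rangle\big)\,\bar a_j$$
sum to zero, and the bracket is $1+O(\eta)$. Take $T=(\sum\tilde\alpha_j\tilde\alpha_j^\top)^{-1/2}$ and $\zeta_j=|a_j|/|\tilde\alpha_j|$. W.h.p. all $|a_j|\le m$, which bounds $\zeta_j$.

The distance from $\bar a_j$ to the span of $d-1$ others is less than $t$ with probability at most $Ct$. A union bound over $d$-tuples proves the last claim. ∎

We fix such a readout. Note that $\sum\kappa_j=d$ and $1/m\le\kappa_j\le2\eta^4$. Also,
$$\text{for each unit }\xi,\text{ all but at most }d-1\text{ neurons have }|\langle\xi,\alpha_j\rangle|\ge m^{-C}.\tag{1}$$

### B.2 One sample

Let $\sigma^2=\frac12-\frac1{2\pi}$ be the variance of $\phi$ at a standard Gaussian. For independent standard Gaussians $g,z$ and $|\rho|\le1$, put $\Delta=\sqrt{1-\rho^2}$ and
$$V(\rho)=\mathbb E_g\operatorname{Var}_z\phi(\rho g+\Delta z),\qquad\chi_\rho(u\,|\,g)=\mathbb E_z\,e^{iu\phi(\rho g+\Delta z)}.$$

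**Lemma B.2.** *Let $p=\Lambda^2/\eta$. Then*
$$\sigma^2(1-\rho^2)(1+\rho^2/4)\le V(\rho)\le\sigma^2,\tag{2}$$
$$\|\chi_\rho(u\,|\,\cdot)\|_{L^p}\le E_\rho(u):=\exp\Big(-\min\big\{\tfrac12(1-2\eta)V(\rho)u^2,\ \Lambda^3\eta^4\big\}\Big).\tag{3}$$

**Proof:** Let $\hat\phi_l$ be the normalized Hermite coefficients of $\phi$, so $\hat\phi_1=1/2$. Then
$$V=\sigma^2-\sum_{l\ge1}\hat\phi_l^2\rho^{2l}\ge\sigma^2-\tfrac14\rho^2-(\sigma^2-\tfrac14)\rho^4=(1-\rho^2)\big(\sigma^2+(\sigma^2-\tfrac14)\rho^2\big).$$
Since $\sigma^2>1/3$, this gives (2) and also $\Delta^2\le3V$.

Let $z'$ be an independent copy of $z$, and put $\Theta=\phi(\rho g+\Delta z)-\phi(\rho g+\Delta z')$. Then
$$Y:=1-|\chi_\rho|^2=\mathbb E[1-\cos u\Theta\mid g].$$
From $|\Theta|\le\Delta|z-z'|$ we get $0\le Y\le u^2\Delta^2$ and $\mathbb EY\ge u^2V-u^4\Delta^4/2$. Hence
$$\mathbb E|\chi_\rho|^p\le\mathbb Ee^{-pY/2}\le1-\tfrac p2\,\mathbb EY+\tfrac{p^2}8\,\mathbb EY^2\le\exp\big(-\tfrac p2u^2V+\tfrac{p^2}4u^4\Delta^4\big).$$
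This proves (3) when $u^2\Delta^2\le\eta/p$.

The midpoint $\rho g+\Delta(z+z')/2$ has variance at least $1/2$ and is independent of $z-z'$. If it exceeds $1$ and $|z-z'|\le2$, then $\Theta=\Delta(z-z')$. Therefore $\mathbb EY\ge c\min(u^2\Delta^2,1)$. When $u^2\Delta^2>\eta/p$, this gives
$$\|\chi_\rho\|_p\le(1-\mathbb EY)^{1/p}\le e^{-c\eta/p^2}\le e^{-\Lambda^3\eta^4}.\qquad∎$$

From now on $g$ is a standard Gaussian vector in $\mathbb R^k$. Define
$$f(g)=\sum_j\alpha_j\phi(g_j),\qquad H(g)=\frac{e^{-|f(g)|^2/2\delta^2}}{(2\pi\delta^2)^{d/2}}=\frac1{(2\pi)^d}\int e^{-\delta^2|\xi|^2/2}\,e^{i\langle\xi,f(g)\rangle}\,d\xi.\tag{4}$$
Let $h=H/\mathbb EH$, and let $\nu$ be the law with density $h$ relative to the Gaussian measure.

For $\rho\in[-1,1]^k$, let the pairs $(g_j,g_j')$ be independent standard Gaussian pairs with correlations $\rho_j$. Put
$$K(\rho)=\mathbb E\,h(g)h(g'),\qquad Q(\rho)=\sum_j\kappa_j\rho_j^2.$$
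Finally, let $\mathcal G$ be the set of $g$ satisfying
$$|f(g)|\le\Lambda\delta,\qquad m^{-10}\le|g_j|\le m\ \text{ for all }j,\qquad\sum_{j:\,g_j>0}\alpha_j\alpha_j^\top\succeq\tfrac13I.$$

**Lemma B.3.** *We have $h\le C\delta^{-d}$, and:*

*(a) If $Q(\rho)\le1/2$, then $K(\rho)\le1+C(\eta+Q(\rho))$.*

*(b) For all $\rho$, $K(\rho)\le(1+C\eta)\prod_j\big(\sigma^2/\max\{V(\rho_j),\delta^2\}\big)^{\kappa_j/2}$.*

*(c) Under $\nu$, any $d+1$ coordinates have density at most $1+C\eta$ relative to the Gaussian measure.*

*(d) $\nu(\mathcal G^c)\le m^{-8}$.*

**Proof:** Put $\mathcal E_\rho(\xi)=\prod_jE_{\rho_j}(\langle\xi,\alpha_j\rangle)$. For $|\xi|\le\Lambda$, every minimum in (3) equals its first term. Moreover $\mathcal E_\rho$ is nonincreasing along rays, and $\sum(1-\rho_j^2)\langle\xi,\alpha_j\rangle^2\ge(1-Q)|\xi|^2$. So for $Q\le1/2$,
$$\mathcal E_\rho(\xi)\le\exp\big(-\tfrac12(1-2\eta)(1-Q)\,\sigma^2\min(|\xi|,\Lambda)^2\big).\tag{5}$$

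We first compute $\mathbb EH$. Since $\sum\alpha_j=0$, Taylor expansion gives, for $|\xi|\le\Lambda$,
$$\mathbb Ee^{i\langle\xi,f\rangle}=\exp\big(-\sigma^2|\xi|^2/2+O(\Lambda^3\eta^2)\big).$$
By (5) with $\rho=0$, the remaining frequencies contribute at most $C\delta^{-d}e^{-c\Lambda^2}$ to $\mathbb EH$. Thus $\mathbb EH=(1+O(\eta))(2\pi\sigma^2)^{-d/2}$, and $h\le C\delta^{-d}$.

Let $p'$ be the exponent conjugate to $p$. Since $\mathbb Eh=1$, we have $\|h\|_{p'}\le(\sup h)^{1/p}\le1+\eta$. Hölder's inequality, followed by Minkowski's inequality in (4), independence and (3), gives
$$K(\rho)\le(1+\eta)\big\|\mathbb E[h(g')\,|\,g]\big\|_p\le\frac{1+\eta}{(2\pi)^d\,\mathbb EH}\int e^{-\delta^2|\xi|^2/2}\,\mathcal E_\rho(\xi)\,d\xi.\tag{6}$$
Inserting (5) proves (a).

For (b), apply (T2) to (6), with unit vectors $\alpha_j/|\alpha_j|$ and functions
$$f_j(t)=e^{-\delta^2t^2/2}E_{\rho_j}(\sqrt{\kappa_j}\,t)^{1/\kappa_j}.$$
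Since $\kappa_j\le2\eta^4$,
$$\frac1{\sqrt{2\pi}}\int f_j\le\big(\delta^2+(1-2\eta)V(\rho_j)\big)^{-1/2}+\frac{e^{-\Lambda^3/2}}\delta\le\frac{1+C\eta}{\max\{V(\rho_j),\delta^2\}^{1/2}}.$$
Now use $\sum\kappa_j=d$.

For (c), take $\rho_j=1$ on the chosen coordinates and $\rho_j=0$ elsewhere. The marginal density is $\mathbb E[h(g')\,|\,g]$. Both $|\chi_0|$ and $|\chi_1|$ are constant in $g$, so the last expression in (6) bounds this density pointwise. Here $Q\le C\eta^4$.

For (d), the first condition of $\mathcal G$ fails with probability at most $C\delta^{-d}e^{-\Lambda^2/2}$. The second fails with probability at most $m^{-9}$, by (c). Under the Gaussian measure, the matrix in the third condition has mean $I/2$. By Hoeffding's inequality for its entries, that condition fails with probability at most $Ce^{-cL}$. Passing to $\nu$ costs a factor of at most $\sup h$. ∎

### B.3 All samples

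Declare $\lceil s_j/\Lambda^2\rceil$ coordinates of each $S_j$ to be *reserved*. Let $\ell$ be their total number, so that $m/\Lambda^2\le\ell=o(m)$. Let $n_j$ be the number of remaining coordinates of $S_j$.

Let $\pi$ be the law of $w=(w_1,\dots,w_k)$, where the $w_j$ are independent uniform unit vectors on these remaining coordinates. Write $g_w(x)=(\langle w_j,x\rangle)_j$. By disjointness, for Gaussian $x$ the pair $(g_w(x),g_{w'}(x))$ has the law of $(g,g')$ with $\rho_j=\langle w_j,w_j'\rangle$. We regard $K$ and $Q$ as functions of $(w,w')$. The average over two independent draws from a measure $\mu$ is written $[\,\cdot\,]_\mu$.

**Lemma B.4.** *There is a constant $C_1\ge1$ such that $[e^{mQ/20}K^t]_\pi\le e^{C_1\eta m}$ for $0\le t\le m$.*

**Proof:** The bound in Lemma B.3(b) is at least one, so we may use its $m$-th power. The overlaps $\rho_j$ are independent, with densities at most $\sqrt{n_j}\,(1-\rho^2)^{(n_j-3)/2}$. With $\theta=2/\Lambda^2$, we have $n_j-3\ge(1-\theta)m\kappa_j$.

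Put $u=\max(1-\rho^2,\delta^2)$. By (2), $\max(V,\delta^2)\ge\sigma^2u(1+\rho^2/4)$. The integrand for neuron $j$ is therefore at most
$$\sqrt{n_j}\,\Big(u^{-\theta}(1+\rho^2/4)^{-1}e^{\rho^2/10}\Big)^{m\kappa_j/2}.$$
We have $-\log u\le4D\Lambda\rho^2$ and $\log(1+\rho^2/4)\ge\rho^2/5$. Since $\theta\Lambda\to0$, the bracket is at most one. The whole average is at most $(1+C\eta)^m\prod_j2\sqrt{n_j}\le e^{C_1\eta m}$. ∎

Call a probability measure $\mu$ on the support of $\pi$ *diffuse* if $[e^{mQ/20}]_\mu\le e^{3\Lambda\eta m}$. By the inequalities of Jensen and Markov, a diffuse measure satisfies
$$[Q]_\mu\le60\Lambda\eta,\qquad[\mathbf 1_{Q>1/2}]_\mu\le e^{-m/45}.\tag{7}$$
Put $\tilde h=h\mathbf 1_{\mathcal G}$.

**Lemma B.5.** *Let $\mu$ be diffuse and let $x$ be a fresh sample. Put $R=\int h(g_w(x))\,d\mu$ and $\tilde R=\int\tilde h(g_w(x))\,d\mu$. Then*
$$\mathbb ER=1,\qquad\operatorname{Var}R\le C(\eta+[Q]_\mu),\qquad\Pr\big[R<\tfrac23\ \text{ or }\ R-\tilde R>\tfrac1m\big]\le m^{-2}.$$

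**Proof:** The mean is one because $\mathbb Eh=1$. The variance is $[K]_\mu-1$, and we bound it by Lemma B.3(a), (7) and $K\le\sup h$. Also $\mathbb E(R-\tilde R)\le m^{-8}$. It remains to bound the lower tail of $R$.

Split the integral (4) at $|\xi|=\Lambda$, giving $R=R_{\rm low}+R_{\rm high}$. Conditioning on $g_w(x)$ and using (3) shows that
$$\mathbb E\Big|\int e^{i\langle\xi,f(g_w(x))\rangle}d\mu\Big|^2\le[\mathcal E_\rho(\xi)]_\mu .$$
By (5) and (7),
$$\mathbb E|R_{\rm high}|\le C\delta^{-d}\big(e^{-c\Lambda^2}+e^{-m/45}\big)^{1/2}\le m^{-4}.$$

Next, $R_{\rm low}=\int h_0(f(g_w(x)))\,d\mu$ for a real function $h_0$ with $|\nabla h_0|\le C\Lambda^{d+1}$. For almost every $x$, its gradient has the form $\int\sum_j\beta_j(w,x)\,w_j\,d\mu$ with $|\beta_j|\le C\Lambda^{d+1}\sqrt{\kappa_j}$. By disjointness and the Cauchy–Schwarz inequality,
$$|\nabla R_{\rm low}|^2\le C\Lambda^{2d+2}\Big[\sum_j\kappa_j|\rho_j|\Big]_\mu\le C\Lambda^{2d+2}[Q]_\mu^{1/2}\le C\Lambda^{-5/2}.$$
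Since $\mathbb ER_{\rm low}\ge1-m^{-4}$, (T1) gives $\Pr[R_{\rm low}<0.8]\le e^{-c\Lambda^{5/2}}$. Markov's inequality for $R_{\rm high}$ and for $R-\tilde R$ finishes the proof. ∎

Define
$$Z_t=\int\prod_{i\le t}\tilde h(g_w(x_i))\,d\pi,\qquad d\mu_t=Z_t^{-1}\prod_{i\le t}\tilde h(g_w(x_i))\,d\pi .$$
These objects do not depend on the reserved input coordinates.

**Lemma B.6.** *W.h.p. $Z_m\ge e^{-\Lambda\eta m}$ and $\mu_m$ is diffuse.*

**Proof:** Let $R_t,\tilde R_t$ be the quantities of Lemma B.5 for $\mu_{t-1}$ and $x_t$, so that $Z_t=Z_{t-1}\tilde R_t$. Put
$$B_t=\Big[e^{mQ/20}\prod_{i\le t}h(g_w(x_i))\,h(g_{w'}(x_i))\Big]_\pi\ \ge\ Z_t^2\,[e^{mQ/20}]_{\mu_t}.$$
Let $\tau$ be the first $t\ge1$ at which one of the following happens:

1. $R_t<2/3$ or $R_t-\tilde R_t>1/m$;
2. $B_t>e^{2C_1\eta m}$;
3. $Z_t<e^{-\Lambda\eta m}$.

For $t<\tau$ the measure $\mu_t$ is diffuse, so it suffices to show that $\tau>m$ w.h.p. The first condition stops the process by time $m$ with probability at most $1/m$, by Lemma B.5. The second does so with probability at most $me^{-C_1\eta m}$, by Lemma B.4.

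Let $M_t=\sum_{i\le t\wedge\tau}(R_i-1)$ and $A_t=\sum_{i\le t\wedge\tau}(R_i-1)^2$. Then $M_t$ is a martingale, and $v_t:=\mathbb EA_t=\mathbb EM_t^2$. Suppose $t\le\min(\tau,m)$ and the first condition has not occurred through time $t$. From $-\log(1+y)\le-y+y^2$ for $y\ge-1/3$, we get
$$-\log Z_t\le|M_t|+A_t+2.\tag{8}$$
For $t<\tau$, Jensen's inequality now gives
$$[Q]_{\mu_t}\le\frac{20}m\log\frac{B_t}{Z_t^2}\le C\eta+\frac Cm\big(|M_t|+A_t\big).$$
By Lemma B.5 and $\mathbb E|M_t|\le1+v_t$, it follows that $v_{t+1}\le(1+C/m)v_t+C\eta$. Hence $v_m\le C\eta m$. By (8) and Markov's inequality, the third condition stops the process by time $m$ without the first with probability at most $C/\Lambda$. ∎

## C Conditioning of the Jacobian

Fix $w$. Write $g_{ij}=\langle w_j,x_i\rangle$ and $\mathbf 1_{ij}=\mathbf 1\{g_{ij}>0\}$. We say that sample $i$ *activates* neuron $j$ if $\mathbf 1_{ij}=1$. For $v\in\prod_j\mathbb R^{S_j}$, define
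$$(Jv)_i=\sum_j\mathbf 1_{ij}\langle v_j,x_i\rangle\,\alpha_j,\qquad U=\{v:\langle v_1,w_1\rangle=0\}.$$

Choose an orthonormal basis of each $\mathbb R^{S_j}$ consisting of $w_j$, further vectors on the unreserved coordinates, and the reserved coordinate vectors. Call the corresponding columns of $J$ *radial*, *tangential* and *reserved*. Let $\Phi$ consist of the radial columns of neurons $2,\dots,k$. Let $J_0$ consist of $\Phi$ and all tangential columns. Then $J|_U$ is $J_0$ together with the $\ell$ reserved columns.

The *planted law* $\Pr_w$ has density $\prod_ih(g_w(x_i))$ relative to the law of the inputs. Under it, the vectors $g_i=(g_{ij})_j$ are independent with law $\nu$. Given these vectors, the nonradial columns are independent. Those of neuron $j$ have the form $(\mathbf 1_{ij}z_i\alpha_j)_i$ with $z\sim N(0,I_m)$. The inner product of such a column with $\lambda=(\lambda_i)\in(\mathbb R^d)^m$ is a centered Gaussian with variance
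$$\|\lambda\|_j^2:=\sum_i\mathbf 1_{ij}\langle\lambda_i,\alpha_j\rangle^2 .$$

**Lemma C.1.** *Condition on the $g_i$. Let $\mathcal S$ be a set of unit vectors in a subspace of dimension $N$. Suppose that for each $\lambda\in\mathcal S$, at least $N+m/10$ tangential columns belong to neurons with $\|\lambda\|_j\ge m^{-C}$. Then for some $\varepsilon=m^{-C'}$, the following holds with probability at least $1-e^{-2m}$. If all tangential columns have norm at most $m$, then each $\lambda\in\mathcal S$ has inner product of size at least $\varepsilon$ with two of them.*

**Proof:** Take an $(\varepsilon/m)$-net in $\mathcal S$ of size at most $(3m/\varepsilon)^N$. If the claim fails, some net point has inner product of size less than $2\varepsilon$ with all tangential columns but one. This has probability at most
$$(3m/\varepsilon)^N\,r\,(2\varepsilon m^C)^{N+m/10-1}\le r\,(6m^{C+1})^{dm}\,(2\varepsilon m^C)^{m/10-1}.$$
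Choose $C'$ large. ∎

**Lemma C.2.** *There is $\varepsilon_*=m^{-C}$ with the following property. Outside an event of $\Pr_w$-probability $e^{-cm/\Lambda^2}$, if all $g_i\in\mathcal G$, then:*

*(a) Every unit $\lambda$ orthogonal to all but at most one of the tangential columns has $\|\lambda\|_j\ge\varepsilon_*$ for every $j$.*

*(b) $\|J_0\|\le m^C$ and $\sigma_{\min}(J_0)\ge m^{-C}$.*

**Proof:** *Activation patterns.* Outside probability $e^{-cm}$, all tangential columns have norm at most $m$, and the following two properties hold.

- (P1) Every neuron is activated by at least $m/3$ samples.
- (P2) If a set $\mathcal T$ of neurons has $\sum_{\mathcal T}s_j\ge m/10$, then fewer than $m/10$ samples activate fewer than $d$ neurons of $\mathcal T$.

Property (P1) follows from Lemma B.3(c) and Hoeffding's inequality. In (P2) we have $|\mathcal T|\ge L/10$. So one sample activates fewer than $d$ neurons of $\mathcal T$ with probability at most $(\sup h)\,d\,|\mathcal T|^d2^{-|\mathcal T|}\le e^{-cL}$. The union bound is $2^k2^me^{-cLm/10}$.

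*Proof of (a).* First consider unit vectors $\lambda$ with at most $m/10$ nonzero blocks $\lambda_i$. Some block has norm at least $m^{-1/2}$. The neurons activated by that sample have $\sum\kappa_j\ge d/3$, by the definition of $\mathcal G$. Neuron $j$ has $(1-o(1))m\kappa_j$ tangential columns. By (1), at least $0.3\,dm$ tangential columns therefore have $\|\lambda\|_j\ge m^{-C}$. Apply Lemma C.1 with $N\le dm/10$ to each of the at most $2^m$ supports.

It follows that a vector $\lambda$ as in (a) is at distance at least $m^{-C}$ from all these sparse vectors. Hence, for some $\varepsilon_1=m^{-C}$, at least $m/10$ of its blocks have norm at least $2\varepsilon_1$.

Next, let $\mathcal S_j$ be the set of unit vectors $\lambda'$ with $\|\lambda'\|_j=0$ that have at least $m/10$ blocks of norm at least $\varepsilon_1$. By (P1), it lies in a subspace of dimension at most $dm-m/3$. For $\lambda'\in\mathcal S_j$, let $\mathcal T$ be the set of neurons $l$ with $\|\lambda'\|_l<\varepsilon_1m^{-C}$, where $C$ is the constant of (1). Each sample with a large block activates fewer than $d$ neurons of $\mathcal T$. By (P2), $\sum_{\mathcal T}s_l<m/10$. So at least $dm-m/5$ tangential columns belong to neurons outside $\mathcal T$, and Lemma C.1 applies to every $\mathcal S_j$.

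Thus $\lambda$ is at distance at least $m^{-C}$ from $\mathcal S_j$. Its distance from the subspace $\{\|\cdot\|_j=0\}$ is $\|\lambda\|_j/|\alpha_j|$. If this were below a sufficiently high power of $1/m$, the normalized projection of $\lambda$ would be a point of $\mathcal S_j$ that is too close. This proves (a).

*Radial columns.* Fix a unit $\theta\in\mathbb R^k$ with $\theta_1=0$, and put $f_\theta(g)=\sum_j\theta_j\alpha_j\phi(g_j)$. Choose a set $\mathcal T$ of $d+1$ neurons containing neuron $1$ and a neuron with $|\theta_j|\ge k^{-1/2}$. Let $\beta$ be a unit vector supported on $\mathcal T$ with $\sum\beta_j\alpha_j=0$.

The last claim of Lemma B.1 gives $|\beta_j|\ge m^{-C}$ for all $j\in\mathcal T$. The vector $z=\sum\theta_j\beta_j\alpha_j$ involves only $d$ of the $\alpha_j$, so the same claim gives $|z|\ge m^{-C}$.

The box $\mathcal B=\{g_j\in[2,3]\text{ for all }j\in\mathcal T\}$ has $\nu(\mathcal B)\ge c$, by Lemma B.3(c). For $g\in\mathcal B$,
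$$f(g+\beta)=f(g),\qquad f_\theta(g+\beta)=f_\theta(g)+z.$$
So the Lebesgue densities of $\nu$ at $g$ and $g+\beta$ differ by a bounded factor, and $|f_\theta|\ge|z|/2$ at one of the two points. Consequently $\nu(|f_\theta|\ge|z|/2)\ge c$, and $|\Phi\theta|\ge m^{-C}$ outside probability $e^{-cm}$.

When all $g_i\in\mathcal G$ we have $\|\Phi\|\le m^C$. A union bound over a net of size $m^{Ck}=e^{o(m)}$ gives $\sigma_{\min}(\Phi)\ge m^{-C}$.

*Proof of (b).* Fix a tangential column. Condition on the $g_i$ and on the other columns of $J_0$. Their orthogonal complement has dimension at least $dm-(r-\ell-2)\ge\ell$. Whether the conclusion of (a) holds on this complement is determined by the conditioning.

If it holds, the projection of our column onto the complement is Gaussian with covariance at least $\varepsilon_*^2I$. Its norm is less than $\varepsilon_*$ with probability at most $0.7^{\ell}$. Take a union bound over the columns and apply Lemma A.1 with $A=\Phi$. ∎

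Call $w$ *regular* if $g_w(x_i)\in\mathcal G$ for all $i$ and $\sigma_{\min}(J|_U)\ge m^{-C_2}$.

**Lemma C.3.** *For a suitable constant $C_2$, w.h.p. the regular points have $\mu_m$-mass $1-o(1)$.*

**Proof:** Call $w$ bad if (a) or (b) of Lemma C.2 fails. By the definition of the planted law,
$$\mathbb E\big[Z_m\,\mu_m(\text{bad})\big]=\int{\Pr}_w\big[w\text{ is bad and all }g_i\in\mathcal G\big]\,d\pi\le e^{-cm/\Lambda^2}.$$
Since $\Lambda\eta=o(\Lambda^{-2})$, Lemma B.6 and Markov's inequality give $\mu_m(\text{bad})=o(1)$ w.h.p.

Now reveal the reserved input coordinates. Fix a point $w$ that is not bad, and a reserved column. The other $r-2<dm$ columns of $J|_U$ have a unit normal vector, to which (a) applies. So our column is within $\varepsilon_*m^{-3}$ of their span with probability at most $m^{-3}$. Its norm exceeds $m$ with probability at most $e^{-m}$.

By a union bound and Lemma A.1 with $A=J_0$, the point $w$ is regular with probability $1-o(1)$, uniformly in $w$. Average over $\mu_m$ and apply Markov's inequality. ∎

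## D Exact solutions

For each input matrix used below, w.h.p. every sample restricted to $\bigcup S_j$ has norm at most $m$. On this event $\|J\|\le m^C$ for every activation pattern. A regular point satisfies
$$|Jw|\le m\delta,\qquad|g_{ij}|\ge m^{-10}.\tag{9}$$
For $v\in U$ and $t>0$, we set the learnable weights of neuron $j$ to
$$\frac{w_j+v_j}{t\,\zeta_j}.\tag{10}$$

### D.1 Proof of Theorem 3.2

Take a regular $w$, which exists w.h.p. by Lemma C.3. Since $\dim U=dm$, the map $J|_U$ is invertible. For $|v|\le m^{-12}$, the activation pattern of $w+v$ is that of $w$.

Fix the activation, the frozen parameters and the labels. Let $G_t(v)$ be the vector of outputs minus labels at the weights (10), with each block multiplied by $tT$. For fixed $b$, we have $t\psi(u/t+b)\to\phi(u)$ as $t\downarrow0$, uniformly on bounded sets of $u$. Since $Ta_j=\zeta_j\alpha_j$, it follows that $G_t(v)\to Jw+Jv$ uniformly on the ball $|v|\le m^{-12}$ of $U$.

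Choose $D\ge C_2+14$. By (9), for small $t$ the continuous map $v\mapsto v-(J|_U)^{-1}G_t(v)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, and there $G_t(v)=0$. ∎

### D.2 Proof of Theorem 3.1

Put $\omega=\sqrt\delta$. Write the inputs as
$$X=\sqrt{1-\omega^2}\,X^0+\omega X^1,$$
where $X^0,X^1$ are independent standard Gaussian matrices. Apply Appendices B and C to $X^0$.

For each regular $w$, keep the pattern $\mathbf 1_{ij}$ given by $X^0$. Let $J^0,J^1,J^X$ be the operators $J$ formed from this pattern and the inputs $X^0,X^1,X$. The space $J^0U$ is a hyperplane in $\mathbb R^{dm}$. Let $\lambda=\lambda(w)$ be a unit normal to it.

Let $\widehat W_j$ be the frozen part of $W_j$, and let $y_i$ be the teacher's output. Define
$$b_{ij}=\zeta_j\langle\widehat W_j,x_i\rangle,\qquad e_i=T\Big(y_i-\sum_{j>k}a_j\phi(\langle W_j,x_i\rangle)\Big)-\sum_{j\le k}\mathbf 1_{ij}b_{ij}\alpha_j .$$
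Let $e^0$ be the same vector computed from $X^0$. Suppose that $t>0$ and that $\langle w_j+v_j,x_i\rangle+tb_{ij}$ has the sign of $\langle w_j,x_i^0\rangle$ for all $i,j$. Then the weights (10) match the teacher if and only if
$$J^Xv-te=-J^Xw.\tag{11}$$

**Step 1: sizes.** Any sum $M'$ of neurons of one random network satisfies $\mathbb E|M'(x)-M'(x')|^2\le d|x-x'|^2/q$. Also $\mathbb E\langle\widehat W_j,x-x'\rangle^2\le|x-x'|^2/q$ and $\mathbb E|x_i-x_i^0|^2\le2\omega^2q$. By Markov's inequality, w.h.p. and simultaneously for all patterns,
$$|b_{ij}|\le m^C,\qquad|e^0|\le m^C,\qquad|e-e^0|\le\omega m^C,\qquad\|J^X-J^0\|\le\omega m^C.\tag{12}$$

**Step 2: the labels leave the hyperplane.** The squared distance from a column of $X^0$ to the span of the others is chi-squared with $q-m+1\ge q/m$ degrees of freedom. Hence w.h.p. $\sigma_{\min}(X^0)^2\ge qm^{-C}$.

Condition on such an $X^0$ and on the student's frozen weights, and fix a regular $w$. Put
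$$Y(u)=\sum_i\phi(\langle u,x_i^0\rangle)\,T\lambda_i.$$
Given the teacher's first-layer rows $W_l^*$, the variable $\langle\lambda,e^0\rangle$ is Gaussian with variance $n^{-1}\sum_l|Y(W_l^*)|^2$.

The map $Y(u)-Y(-u)=\sum_i\langle u,x_i^0\rangle T\lambda_i$ is linear. For $u\sim N(0,I/q)$, one of its coordinates has variance at least $m^{-C}$. By symmetry, $|Y(u)|\ge m^{-C}$ with probability at least $1/4$. Since $n\ge k\to\infty$, the variance above is at least $m^{-C}$ w.h.p. Therefore
$$|\langle\lambda,e^0\rangle|\ge m^{-C}\tag{13}$$
with probability $1-o(1)$, uniformly in $w$.

Averaging over $\mu_m$, we find that w.h.p. the set $\mathcal W$ of regular points satisfying (13) has mass at least $1/2$. On $\mathcal W$, orient $\lambda$ so that $\langle\lambda,e^0\rangle>0$. Neither $\mathcal W$ nor this orientation depends on $X^1$.

**Step 3: solving on one linear piece.** Let $w\in\mathcal W$. By (13) and Lemma A.1, the square operator $(v,t)\mapsto J^0v-te^0$ on $U\times\mathbb R$ has $\sigma_{\min}\ge m^{-C}$. By (9),
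$$J^Xw=\omega J^1w+O(m\omega^2).$$
If $D$ is large enough, (12) shows that (11) has a unique solution, and that $|v|+|t|\le\omega m^C$. Enlarging $D$, the margin in (9) guarantees the required signs of the preactivations.

Take the inner product of (11) with $\lambda$. Since $\lambda\perp J^0U$,
$$t\,\langle\lambda,e^0\rangle=\omega\,\Gamma_w+O(\omega^2m^C),\qquad\Gamma_w:=\langle\lambda,J^1w\rangle .$$
For large $D$, the condition $\Gamma_w\ge1/2$ therefore implies $t>0$, and $w$ yields an exact match. These choices of $D$ are possible because no constant $C$ depends on $D$.

**Step 4: many pieces have the right sign.** Condition on everything except $X^1$. The variables
$$\Gamma_w=\sum_{i,j}\mathbf 1_{ij}\langle\lambda_i,\alpha_j\rangle\langle w_j,x_i^1\rangle$$
are centered and jointly Gaussian. The third condition of $\mathcal G$ gives $\operatorname{Var}\Gamma_w\ge1/3$. By disjointness,
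$$|\operatorname{Cov}(\Gamma_w,\Gamma_{w'})|\le\sum_i|\lambda_i(w)|\,|\lambda_i(w')|\sum_j\kappa_j|\rho_j|\le\sqrt{dQ}.$$

Let $\mathcal W_+$ be the set of $w\in\mathcal W$ for which $\Gamma_w$ exceeds its standard deviation. Then $\mathbb E\mu_m(\mathcal W_+)\ge0.075$. By (T3) and (7), the variance of this mass is at most $3[\sqrt{dQ}]_{\mu_m}=o(1)$. So $\mu_m(\mathcal W_+)\ge1/20$ w.h.p. On the intersection with the events above, every point of $\mathcal W_+$ yields a match.

If $w$ and $w'$ yield the same weights (10), then $w_j+v_j$ and $w_j'+v_j'$ are positively proportional for every $j$. This forces $Q>1/2$. If there are only $N$ different matches, the Cauchy–Schwarz inequality and (7) give
$$\frac1{400N}\le[\mathbf 1_{Q>1/2}]_{\mu_m}\le e^{-m/45}.$$
Hence $N\ge e^{m/50}$. ∎

## E The two extremes

Let $\mathcal R(x)$ be the teacher's output minus $\sum_{j>k}a_j\phi(\langle W_j,x\rangle)$. This is the residual that the $k$ learning neurons must produce.

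**Lemma E.1.** *Suppose $n,q\to\infty$ and $k/n\to0$. For a unit $u\in\mathbb R^d$ and fixed $N$, the vector $(\langle u,\mathcal R(x_i)\rangle)_{i\le N}$ converges in law to*
$$\big(z_0/\sqrt\pi+\sqrt{1-1/\pi}\,z_i\big)_{i\le N},$$
*where the $z_i$ are independent standard Gaussians. The same holds if $o(q)$ prescribed input coordinates are set to zero.*

**Proof:** Given the inputs and first-layer weights, the vector is a centered Gaussian. Its covariance is $n^{-1}\sum_l\phi(\langle W_l,x_i\rangle)\phi(\langle W_l,x_{i'}\rangle)$, summed over $2n-k$ independent neurons. We have $\langle x_i,x_{i'}\rangle/q\to\mathbf 1_{i=i'}$. By the law of large numbers, the covariance tends to $1$ on the diagonal and to $1/\pi$ off it. ∎

### E.1 Proof of Theorem 4.1

By Wendel (1962), the vectors $a_1,\dots,a_k$ lie in a common half-space $\{\langle u,\cdot\rangle\ge0\}$ with probability $2^{1-k}\sum_{i<d}\binom{k-1}i$. On this event, choose the unit vector $u$ as a function of these vectors, hence independently of $\mathcal R$.

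A match requires $\langle u,\mathcal R(x_i)\rangle\ge0$ for all $i\le N$. By Lemma E.1, the probability of this tends to zero when first $m\to\infty$ and then $N\to\infty$. ∎

### E.2 Proof of Theorem 4.2

Here $k=r$. Let $x_{ij}$ be the coordinate of sample $i$ that is learnable for neuron $j$, and let $\epsilon_j=\operatorname{sign}a_j$. For $u\in\mathbb R^r$, define
$$F(u)_i=\sum_j\epsilon_j\phi(u_jx_{ij}).$$

**Lemma E.2.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^m$, independent of the $x_{ij}$, with corank at most two and $\Pi\mathbf 1=0$. Then w.h.p.*
$$c\sqrt m\,|u|\le|\Pi F(u)|\le C\sqrt m\,|u|\qquad\text{for all }u.$$

**Proof:** Put $\beta=\sqrt{1-2/\pi}$. Let $\Xi$ be the $m\times2r$ matrix made of the pairs
$$\epsilon_j\Big(x_{ij},\ \big(|x_{ij}|-\sqrt{2/\pi}\big)/\beta\Big).$$
These pairs are independent, centered and subgaussian, with identity covariance. With $v(u)=(u_j,\beta|u_j|)_j$, we have $\Pi F(u)=\frac12\Pi\,\Xi v(u)$. The upper bound follows from (T5).

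*Sparse vectors.* Let $u$ have at most $m/\Lambda^2$ nonzero entries. For each vector $z$ of an orthonormal basis of $\ker\Pi$, w.h.p. $\|\Xi^\top z\|_\infty\le C\sqrt\Lambda$. Then $|\langle z,\Xi v(u)\rangle|\le C\sqrt{m/\Lambda}\,|u|$. Together with (T5), this proves the lower bound for all such $u$.

*Flat vectors.* Fix a set $S$ of at most $m/\Lambda^2$ neurons, and condition on their $2|S|$ columns. Let $\Pi_S$ project onto the part of the range of $\Pi$ orthogonal to these columns. Its rank is $m-o(m)$.

Let $\mathcal U$ be the set of unit vectors $u$ that vanish on $S$ and satisfy $\|u\|_\infty\le\Lambda^2/\sqrt m$. Let $\mathcal Y$ be the set of unit vectors $y$ in the range of $\Pi_S$ with $\|y\|_\infty\le\Lambda/\sqrt m$. Put
$$\Psi(\Xi)=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\langle y,\Xi v(u)\rangle\le\min_{u\in\mathcal U}|\Pi_S\,\Xi v(u)| .$$

First replace $\Xi$ by a standard Gaussian matrix $G$. For Gaussian $z$, the vector $\Pi_Sz/|\Pi_Sz|$ lies in $\mathcal Y$ w.h.p. So $\mathbb E\max_{\mathcal Y}\langle z,y\rangle\ge(1-o(1))\sqrt m$. By the Cauchy–Schwarz inequality,
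$$\mathbb E\max_{\mathcal U}\langle z',v(u)\rangle\le\big(r\,\mathbb E(|z_1|+\beta z_2)_+^2\big)^{1/2}.$$
With $\theta_0=\arctan\beta$, polar coordinates give
$$\frac{\mathbb E(|z_1|+\beta z_2)_+^2}{1+\beta^2}=1-\frac{\theta_0-\sin\theta_0\cos\theta_0}\pi=0.968\ldots<0.97 .$$
Since $|v(u)|=\sqrt{1+\beta^2}$ on $\mathcal U$ and $0.97\cdot1.03<1$, (T4) yields $\mathbb E\Psi(G)\ge c\sqrt m$.

To return to $\Xi$, take $(1/m)$-nets in $\mathcal U$ and $\mathcal Y$, of size at most $e^{Cm\Lambda}$. With $b=m^{2/3}$ and sums over the nets, define
$$\Psi_b(\Xi)=-\frac1b\log\sum_u\Big(\sum_ye^{b\langle y,\Xi v(u)\rangle}\Big)^{-1}.$$
This differs from $\Psi$ by at most $Cm\Lambda/b+C\|\Xi_{S^c}\|/m$, where $\Xi_{S^c}$ omits the columns of $S$. The expectation of this error is $o(\sqrt m)$, for both $\Xi$ and $G$.

Each matrix entry appears in $\langle y,\Xi v(u)\rangle$ with a coefficient of size at most $\Lambda^3/m$. So the third partial derivatives of $\Psi_b$ are at most $Cb^2(\Lambda^3/m)^3$. Replace the at most $mr$ pairs by Gaussian pairs, one at a time. Their first two moments agree, so Taylor's formula bounds the total change in expectation by $Cb^2\Lambda^9/m=o(\sqrt m)$. Thus $\mathbb E\Psi(\Xi)\ge c\sqrt m$.

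As a function of the Gaussian variables $x_{ij}$ with $j\notin S$, the quantity $\Psi(\Xi)$ is $2$-Lipschitz. By (T1), it is at least $c\sqrt m$ outside probability $e^{-cm}$. There are $e^{o(m)}$ sets $S$, so w.h.p. this holds for all of them.

*All vectors.* For a unit $u$, let $S=\{j:|u_j|>\Lambda/\sqrt m\}$. Write $u=u'+u''$, with the two parts supported on $S$ and its complement. Then $v(u)=v(u')+v(u'')$. Fix a small constant $c_0$.

If $|u''|\ge c_0$, then $u''/|u''|\in\mathcal U$, and
$$|\Pi\,\Xi v(u)|\ge|\Pi_S\,\Xi v(u'')|\ge cc_0\sqrt m.$$
Otherwise the sparse estimate gives $|\Pi\,\Xi v(u)|\ge(c-Cc_0)\sqrt m$. ∎

We now prove the theorem. Let $x_i'$ be $x_i$ with its learnable coordinates set to zero, and put $e'=(\mathcal R(x_i'))_i$. This vector is independent of the $x_{ij}$.

Suppose the student matches. Let $u_j$ be $|a_j|$ times the learned weight of neuron $j$. Since $\phi$ is $1$-Lipschitz,
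$$|F(u)_i-e_i'|\le\sum_{j\le r}|a_j|\,|\langle\widehat W_j,x_i\rangle|+|\mathcal R(x_i)-\mathcal R(x_i')| .$$
The right side does not depend on $u$. Its second moment is at most $2r^2/n+4r/q=o(1)$. So there is a deterministic sequence $\gamma_m\to0$ such that, w.h.p., every match satisfies $|F(u)-e'|\le\gamma_m\sqrt m$.

Apply the lower bound of Lemma E.2 to the projection onto $\{\mathbf 1,e'\}^\perp$. It gives $|u|\le C\gamma_m$. Then apply the upper bound to the projection $\Pi_1$ onto $\mathbf 1^\perp$. It gives
$$|\Pi_1e'|\le C\gamma_m\sqrt m.\tag{14}$$

On the other hand, Lemma E.1 shows that $\Pr[|e_1'-e_2'|\le\sqrt{\gamma_m}]\to0$. By Markov's inequality, w.h.p. at least half of the pairs $(2i-1,2i)$ have a larger difference. Then $|\Pi_1e'|\ge\frac14\sqrt{\gamma_m m}$, which contradicts (14). Hence w.h.p. there is no match. ∎
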